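# A short proof of Ghate's strong duality theorem for countably infinite linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ghate proved a strong duality theorem for countably infinite linear programs whose dual is written with the ordinary transpose. It assumes that the series in both problems converge and that the double series formed from the constraint matrix and the two sets of variables converges absolutely. It also assumes that optimal solutions of finite truncations lie in, and accumulate in, sets on which the constraints are continuous. The original proof converts finite-dimensional optimality into complementary slackness, takes limits, and converts back.

We prove the same theorem without either conversion. The duality gap of a feasible pair is a series of non-negative continuous terms, so an upper bound on it survives passage to a limit. Equality of optimal values in finite linear programming is the only result we quote. Under the same convergence and continuity assumptions, the argument also bounds the gap when the truncations are solved inexactly.

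## 1 Introduction

A countably infinite linear program (CILP) has one variable and one constraint for each natural number. Its formal dual is easy to write down, but even weak duality can fail between the two problems. Ghate [3] gave general hypotheses under which they behave like a finite primal-dual pair. This paper simplifies the proof of his main result, Theorem 3.2 of [3]. We first recall the difficulties that the theorem addresses.

### 1.1 Challenges in closing the duality gap

The usual way to exclude a duality gap is an interior point condition. Martin et al. [6] showed that, in a broad class of spaces, such conditions come with dual functionals that cannot be read as prices. They named this the Slater conundrum.

An alternative is to solve finite truncations and let their size grow. It is then tempting to take limits in the primal and dual optimal values, which agree in every truncation. Demaine et al. [2, Theorem 4] argue in this way for a restricted class of CILPs. That route is closed under Ghate's hypotheses. In Example 3.1 below, all of them hold and both CILPs have value zero, yet the truncated values tend to infinity.

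### 1.2 The complementary slackness approach

The established remedy is to take limits in the complementary slackness conditions instead. Romeijn et al. [9, Lemma 4.1] and Romeijn and Smith [8, Theorem 3.8] did this for matrices with finitely many non-zero entries in each row and column. Rademacher et al. [7] obtained complementary slackness from truncations of packing and covering problems.

Ghate [3] carried the method over to infinite rows and columns. His proof uses a lemma on double series, a weak duality theorem, a complementary slackness theorem for CILPs, its finite-dimensional counterpart, and three limit computations. It is the simplest earlier proof of the full theorem that we know. Related duality results for separable convex costs appear in [4, 5]; we have not examined their proofs.

### 1.3 Our contributions

We take limits in the *difference* of the two objective values. Each objective can behave badly on its own, but their difference is the sum of the variables times their reduced costs. These products are non-negative for feasible pairs, both in the CILPs and in their truncations. A bound on the sum is therefore a bound on each partial sum, and the partial sums are continuous under Ghate's hypotheses.

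This gives the full theorem from one identity and one inequality. Neither complementary slackness theorem is used. The same inequality, with no further work, shows that the gap of the limit pair is at most the lower limit of the gaps of feasible truncated pairs (Corollary 3.3).

The tools are classical. The identity is the series form of the finite-dimensional gap formula (see the proof of Theorem 4.5 in [1]), and the computation behind it also occurs in the proof of Theorem 2.3 in [3]. The partial sum argument is the one that proves Fatou's lemma for series. The hypotheses and the feasibility step are Ghate's. Our contribution is to apply the identity to the truncations and to their limit alike, which removes the passage through complementary slackness.

## 2 Problem formulation, the gap identity, weak duality

Fix real sequences $b,c$ and a real matrix $A=(a_{ij})_{i,j\ge1}$. Let $X$ and $Y$ be sets of real sequences such that, for all $x\in X$ and $y\in Y$,

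- **H1.** $C(x)=\sum_j c_jx_j$ converges;
- **H2.** $A_{i\cdot}(x)=\sum_j a_{ij}x_j$ converges for each $i$;
- **H3.** $B(y)=\sum_i b_iy_i$ converges;
- **H4.** $L_i(x,y_i)=\sum_j|a_{ij}x_jy_i|$ is finite for each $i$; and
- **H5.** $\sum_i L_i(x,y_i)$ is finite.

Ghate defines $X$ as the largest set satisfying H1–H2, and then $Y$ as the largest set satisfying H3–H5. His examples use other subspaces that satisfy these hypotheses. Our formulation covers both.

As in [3], we assume that for each $j$ some $x\in X$ has $x_j\ne0$. This is automatic for the largest $X$, which contains the unit vectors. Since $|x_j|\sum_i|a_{ij}y_i|\le\sum_iL_i(x,y_i)$, the column series $A_{\cdot j}(y)=\sum_i a_{ij}y_i$ converges for every $y\in Y$. We denote the reduced cost of variable $j$ by
$$r_j(y)=c_j-A_{\cdot j}(y).$$
The primal and dual problems are
$$
\begin{aligned}
(P)\qquad V(P)&=\inf\{C(x):\ x\in X,\ x\ge0,\ A_{i\cdot}(x)=b_i\text{ for all }i\},\\
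(D)\qquad V(D)&=\sup\{B(y):\ y\in Y,\ r_j(y)\ge0\text{ for all }j\}.
\end{aligned}
$$
Their feasible regions are denoted by $F$ and $G$.

**Lemma 2.1. Gap Identity:** *Let $x\in X$ and $y\in Y$, and suppose that $A_{i\cdot}(x)=b_i$ whenever $y_i\neq0$. Then*
$$C(x)-B(y)=\sum_{j=1}^\infty x_jr_j(y).\tag{1}$$

*Proof.* By assumption, $\sum_j a_{ij}x_jy_i=b_iy_i$ for every $i$. Adding $m$ convergent column series therefore gives
$$
\sum_{j\le m}x_jr_j(y)=\sum_{j\le m}c_jx_j-\sum_i\sum_{j\le m}a_{ij}x_jy_i
=\sum_{j\le m}c_jx_j-B(y)+\sum_i\Big(\sum_{j>m}a_{ij}x_jy_i\Big).
$$
In the last series, the terms with $i>N$ contribute at most $\sum_{i>N}L_i(x,y_i)$ in absolute value, for every $m$. By H5, this is arbitrarily small for large $N$. Each of the first $N$ terms tends to zero as $m\to\infty$, by H4. Hence the last series tends to zero, and (1) follows. ∎

If $x\in F$ and $y\in G$, every term on the right of (1) is non-negative. Thus we have **weak duality**:
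$$B(y)\le V(D)\le V(P)\le C(x)\qquad\text{for all }x\in F,\ y\in G.\tag{2}$$

## 3 Strong duality

We begin with an example showing why the two objectives must be kept together.

**Example 3.1.** Consider the pair
$$
\begin{aligned}
&\inf\ \sum_i i\,x_{2i-1}&&\text{subject to}\quad x_{2i-1}+x_{2i}=1\ \ (i\ge1),\quad x\ge0,\\
&\sup\ \sum_i y_i&&\text{subject to}\quad y_i\le i,\ \ y_i\le0\ \ (i\ge1).
\end{aligned}
$$
Let $X$ consist of the sequences for which the primal objective converges, and let $Y$ consist of the finitely supported sequences. Then H1–H5 hold. The solutions $\bar x=(0,1,0,1,\ldots)$ and $\bar y=0$ are feasible with objective value zero, so $V(P)=V(D)=0$ by (2).

Now keep only the first $n$ primal equations and the first $2n-1$ primal variables. The last equation becomes $x_{2n-1}=1$. Let $x^*(n)$ have ones in positions $2,4,\ldots,2n-2$ and $2n-1$, and zeros elsewhere. Let $y^*(n)$ have $n$ in position $n$ and zeros elsewhere. These solutions are feasible for the truncation and its dual, and both have value $n$, so they are optimal. They converge coordinatewise to $\bar x$ and $\bar y$, while their values diverge.

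In general, let $N_n$ and $M_n$ be positive integers that increase to infinity. The truncations are
$$
\begin{aligned}
P(n):\quad&\inf\sum_{j\le M_n}c_jx_j&&\text{subject to}\quad\sum_{j\le M_n}a_{ij}x_j=b_i\ \ (i\le N_n),\quad x\ge0,\\
D(n):\quad&\sup\sum_{i\le N_n}b_iy_i&&\text{subject to}\quad\sum_{i\le N_n}a_{ij}y_i\le c_j\ \ (j\le M_n).
\end{aligned}
$$
Their solutions are extended to infinite sequences by appending zeros. Convergence and continuity refer to the product topology, in which convergence is coordinatewise.

We quote the duality theorem of finite linear programming [1, Theorem 4.4]: *if a finite linear program has an optimal solution, then so does its dual, and the two optimal values are equal.*

**Theorem 3.2. Strong Duality** (Ghate [3, Theorem 3.2])**:** *In the setting of Section 2, suppose that the truncations and two sets $\mathcal C\subseteq X$ and $\mathcal K\subseteq Y$ satisfy the following conditions.*

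- **C1.** *Each $P(n)$ has an optimal solution in $\mathcal C$.*
- **C2.** *Each $D(n)$ has an optimal solution in $\mathcal K$.*
- **C3.** *The restriction of each $A_{i\cdot}$ to $\mathcal C$ is continuous.*
- **C4.** *The restriction of each $A_{\cdot j}$ to $\mathcal K$ is continuous.*
- **C5.** *For some choice of such optimal solutions $x^*(n)\in\mathcal C$ and $y^*(n)\in\mathcal K$, a subsequence $(x^k,y^k)=(x^*(n_k),y^*(n_k))$ converges to a point $(\bar x,\bar y)\in\mathcal C\times\mathcal K$.*

*Then $\bar x$ is optimal for $(P)$, $\bar y$ is optimal for $(D)$, and $V(P)=V(D)$.*

*Proof.* Each constraint of $(P)$ or $(D)$ holds at $x^k$ or $y^k$ for all large $k$, and so holds in the limit by continuity. Hence $\bar x\in F$ and $\bar y\in G$.

Lemma 2.1 applies to $(x^k,y^k)$, because $A_{i\cdot}(x^k)=b_i$ for $i\le N_{n_k}$ and $y^k_i=0$ otherwise. Every term $x^k_jr_j(y^k)$ is non-negative, because both factors are non-negative for $j\le M_{n_k}$ and $x^k_j=0$ otherwise. So, for every $m$,
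$$\sum_{j\le m}x_j^k\,r_j(y^k)\ \le\ C(x^k)-B(y^k).\tag{3}$$
The right side is zero by finite-dimensional duality. Let $k\to\infty$ using C4, and then let $m\to\infty$ using (1). This yields $C(\bar x)-B(\bar y)\le0$, so equality holds throughout (2) at $(\bar x,\bar y)$. ∎

We compare this with the proof in [3]. Finite-dimensional complementary slackness is obtained by splitting a zero gap into its terms. Ghate takes a limit in each term, and then uses his Theorem 2.3 to reassemble a zero gap. Inequality (3) carries the gap to the limit directly. Complementary slackness becomes a consequence: the non-negative terms $\bar x_jr_j(\bar y)$ sum to zero, so each one vanishes.

The one theorem we quote concerns only finite programs, and the part of it that we use is a special case of Theorem 3.2. To see this, take a finite primal-dual pair with optimal solutions and pad its data with zeros. Choose $X=Y=\mathcal C=\mathcal K=\mathbb R^{\mathbb N}$, truncations that contain all the original data, and constant sequences in C5. Every proof of Theorem 3.2 therefore also establishes, or relies on, equality of the two finite optimal values.

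Optimality of $x^k$ and $y^k$ entered our proof only to evaluate the right side of (3). Omitting that step gives the following extension.

**Corollary 3.3. Inexact Truncations:** *In the setting of Section 2, let $\mathcal C\subseteq X$ and $\mathcal K\subseteq Y$ satisfy C3 and C4. Let $x^k\in\mathcal C$ and $y^k\in\mathcal K$ be feasible for $P(n_k)$ and $D(n_k)$, where $n_k\to\infty$. If $(x^k,y^k)\to(\bar x,\bar y)\in\mathcal C\times\mathcal K$, then $\bar x\in F$, $\bar y\in G$, and*
$$0\le V(P)-V(D)\le C(\bar x)-B(\bar y)\le\liminf_{k\to\infty}\big(C(x^k)-B(y^k)\big).\tag{4}$$

*Proof.* Feasibility of the limits and inequality (3) were derived above without using optimality. Take the lower limit over $k$ in (3), let $m\to\infty$, and apply (1) and (2). ∎

We close by returning to Example 3.1. Its rows and columns have finitely many non-zero entries, so C3 and C4 hold with $\mathcal C=X$ and $\mathcal K=Y$. The solutions $x^*(n)$ and $y^*(n)$ verify C1, C2, and C5. Thus the hypotheses of Theorem 3.2 do not force either truncated objective value to converge. The example also shows that the last inequality in (4) can be strict: the pairs $(x^*(n),0)$ are feasible for the truncations and have gap $n$, while their limit has gap zero.
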